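# When Does an SDE Stepsize Condition Hold for SGD? Exact Stability under Batch Noise, Compression, and $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent curvature-corrected SDE predicts that compressed SGD with relative noise variance $\rho$ is stable when $\eta<2/\big((1+\rho)(L_0+L_1\|\nabla f\|)\big)$. We determine when this prediction holds for the discrete algorithm. Our results hold for each fixed law of multiplicative noise, and they concern stability in probability, not moments.

For $L_1=0$ the predicted threshold is exact, although SGD can converge almost surely on every convex quadratic far beyond it. The reason is that, given two idle directions, any mean-square unstable quadratic has a perturbation with arbitrarily small Hessian on which the loss tends to infinity with probability close to one.

For $L_1>0$ the prediction can fail completely. We find the true threshold up to an absolute constant, and it is positive if and only if the noise has an exponential moment. Hence no model built from finitely many noise moments can decide stability. Finally, normalizing by the loss instead of the gradient norm makes the SDE threshold exact for every noise law and every $L_1$.

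## 1 Introduction

Three ingredients determine how large a stepsize a distributed stochastic gradient method can tolerate.

1. **Batch noise.** Its size often scales with the gradient, and its tails may be heavy.
2. **Compression.** Unbiased sparsification multiplies each coordinate by a random factor.
3. **Normalization.** Under $(L_0,L_1)$-smoothness [3], curvature may grow with the gradient, so the stepsize has to shrink with it.

Monzio Compagnoni et al. [1] combine the three in a continuous-time model. They observe that the classical modified equations [2] miss the stepsize restriction of gradient descent, and they correct the drift. For Distributed Compressed SGD (DCSGD) with noise proportional to the gradient, their condition takes the pathwise form

$$\eta<\frac{2}{(1+\rho)\,(L_0+L_1\|\nabla f\|)}.\tag{1}$$

Their guarantees concern the SDE. We ask whether (1) describes the algorithm.

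**Two ways in which the SDE could be wrong.** Condition (1) controls the expected loss and sees only two moments of the noise. It could be too strict, because the expected loss may explode while almost every run converges. On quadratics this does happen, by an unbounded factor. It could also be too generous, because one long step can raise an $(L_0,L_1)$-smooth loss exponentially.

**Our approach: landscapes that store noise.** We construct functions that turn rare fluctuations into permanent gains in loss, while a gentle slope keeps the gradient away from zero. Instability in expectation then becomes divergence of a typical run. The noise law is given in advance, and only the function is ours to choose.

**Contributions.**

1. **Conceptual: mean-square stability is the robust form of almost sure stability.** For overparameterized quadratics, the mean-square criterion decides whether individual runs survive a small perturbation of the Hessian (Theorem 4.1).
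2. **Technical: an exact threshold.** On $L$-smooth functions, SGD is stable if and only if $\eta L(1+\rho)\le2$, for every diagonal multiplicative noise (Theorem 4.2).
3. **Technical: the replacement for (1) when $L_1>0$.** An exponential moment takes the place of the variance, with matching upper and lower bounds (Theorem 4.3).
4. **Practical: which normalization to use.** Gradient-norm normalization fails for every stepsize under polynomial tails, however many clients are averaged. Loss normalization needs only a finite variance.

**Table 1.** Stepsize conditions for SGD with multiplicative noise.

| Reference | Dynamics | Objectives | Notion | Necessity |
|---|---|---|---|---|
| [8, 9] | discrete | quadratic | mean square | yes |
| [10, 11] | discrete | near a stationary point | almost sure or in probability | yes |
| [6, 7] | discrete | $L$-smooth | expectation | no |
| [1] | continuous | $(L_0,L_1)$-smooth | expectation | no |
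| **This work** | discrete | near-quadratic, $L$-smooth, $(L_0,L_1)$-smooth | in probability | for each noise law |

## 2 Related work

**Linear stability.** Mean-square stability of linearized SGD is studied in [8, 9]. Recent work compares it with Langevin models [12]. Ziyin et al. [10] and Chemnitz and Engel [11] show that local attraction of individual runs is instead decided by a Lyapunov exponent. When that exponent is negative but the second moment grows, persistent forcing produces power-law tails [13, 14]. We use these tails as a source of energy. Our trajectories stay away from stationary points, so there is no conflict with the local theory.

**Nonconvex SGD.** Sufficiency of $\eta L(1+\rho)<2$ is classical [6, 7]. Divergence examples for particular noise laws are also known, for instance [15, Proposition 9.5]. They do not locate the threshold for a given law.

**$(L_0,L_1)$-smoothness and normalization.** Li et al. [16] analyze SGD with small stepsizes that depend on the horizon and the initial gap. Faw et al. [17] and Crawshaw and Liu [18] give negative results for stepsizes computed from the current stochastic gradient, using specially chosen noise. Our updates remain unbiased. Loss-dependent stepsizes were proposed as an explanation of warm-up in [19, 20], and our loss rule follows that idea.

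**Positioning.** To our knowledge, the necessity statements below are new. The sufficiency proofs are short and use standard Lyapunov arguments. The constructions borrow the ratchet picture from physics [21]. They also use the fact that oscillations push gradient descent toward flatter regions [22].

## 3 Preliminaries

**Setup.** We study

$$\theta_{k+1}=\theta_k-\eta_kA_k\nabla f(\theta_k),\qquad\theta_k\in\mathbb R^d.\tag{2}$$

The $A_k$ are independent copies of a random matrix $A$ with $\mathbb EA=I$ and $\mathbb E\|A\|^2<\infty$. Stepsizes are *predictable*, meaning that $\eta_k$ is determined by $A_0,\dots,A_{k-1}$. We write $\mathbb E_k$ for expectation given these matrices, and $F_k=f(\theta_k)-\inf f$.

**Noise assumptions.** The noise is *diagonal* if $A=\operatorname{diag}(D_1,\dots,D_d)$ and every $D_j$ has the law of one variable $D$. The entries may depend on each other arbitrarily. We put $\rho=\operatorname{Var}D$, so that $\mathbb E\|Av\|^2=(1+\rho)\|v\|^2$.

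This covers scalar noise $A=DI$. It also covers DCSGD with $N$ independent clients, coordinatewise relative batch noise of variance $\sigma^2$, and Bernoulli or Rand-$k$ sparsification at rate $\omega$. In that case

$$\rho=\frac{\omega+\sigma^2(1+\omega)}N.$$

This is the noise factor of [1], with their bound $d\sigma_1^2$ on the total relative variance replaced by its exact value $\sigma^2$.

**Definition 3.1.** For $L_0>0$ and $L_1\ge0$, let $\mathcal F(L_0,L_1)$ be the class of $C^2$ functions that are bounded below and satisfy $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$.

**Definition 3.2.** A stepsize rule is *stable* on a class if, for every $\delta>0$, there is a finite nondecreasing function $K_\delta$ with $K_\delta(0^+)=0$ such that

$$\mathbb P\Big(\sup_kF_k\le K_\delta(F_0)\Big)\ge1-\delta$$

for every $f$ in the class and every $\theta_0$. A run *climbs* if $f(\theta_k)\to\infty$ and $\inf_k\|\nabla f(\theta_k)\|>0$.

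Stability is the usual global stability in probability, made uniform over the class. It asks for no moment bounds.

**The SDE prediction.** The model of [1] is

$$dX_t=-\nabla f\,dt+\tfrac\eta2\nabla^2f\,\nabla f\,dt+\sqrt{\eta\Sigma}\,dW_t,$$

where $\Sigma$ is the noise covariance. By Itô's formula, the drift of $f(X_t)$ is at most $-\|\nabla f\|^2\big(1-\frac\eta2(1+\rho)(L_0+L_1\|\nabla f\|)\big)$. This gives (1).

## 4 Theoretical Results

**Step-size convention.** For $\gamma>0$ we consider a gradient rule and a loss rule:

$$\text{(G)}\quad\eta_k=\frac{\gamma}{L_0+L_1\|\nabla f(\theta_k)\|},\qquad\qquad\text{(F)}\quad\eta_k=\frac{\gamma}{L_0+L_1\bar G(F_k)}.$$

Here $\bar G(F)=\sqrt{3L_0F}+3L_1F$ is an upper bound on the gradient norm at loss gap $F$ (Appendix A). When $L_1=0$, both rules reduce to the constant stepsize $\gamma/L_0$. The SDE predicts the threshold $\gamma=2/(1+\rho)$.

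### 4.1 The Mean-Square Criterion Decides Robust Stability

**A quadratic sanity check.** Let $A=DI$, where $D=1\pm\sqrt\rho$ with equal probabilities and $\rho\ge1$. Then $\mathbb E\log|1-sD|=\frac12\log|(1-s)^2-\rho s^2|$. Hence SGD converges almost surely on every convex $L$-smooth quadratic with a minimizer whenever

$$\eta L<\frac2{1+\sqrt{2\rho-1}}.$$

This exceeds the SDE threshold by a factor of order $\sqrt\rho$. The next theorem shows that the extra range disappears under arbitrarily small perturbations.

Fix a matrix $H\succeq0$, $H\neq0$, with range $\mathcal R$ and orthogonal projection $\Pi$ onto $\mathcal R$. Put $M=\Pi(I-\eta AH)|_{\mathcal R}$. Let $r$ be the spectral radius of $\mathcal T:Q\mapsto\mathbb E[M^\top QM]$ on symmetric operators on $\mathcal R$. Thus $r<1$ is mean-square stability on the quadratic $\frac12\theta^\top H\theta$.

Let $\mathcal N_\epsilon(H)$ be the class of $C^2$ functions that are bounded below and satisfy $\sup_\theta\|\nabla^2f(\theta)-H\|\le\epsilon$. A unit vector $e$ is *idle* if $He=0$ and $Ae=A^\top e=D_ee$ for a scalar random variable $D_e$.

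**Theorem 4.1 (General matrix noise).** *Let $\eta_k=\eta>0$.*

*(i) If $r<1$, there are $\epsilon,C>0$ such that SGD is stable on $\mathcal N_\epsilon(H)$ and $\sum_k\mathbb E\|\nabla f(\theta_k)\|^2\le CF_0$ on this class.*

*(ii) Suppose that $r>1$ and that there are two orthogonal idle directions. For all $\epsilon,\delta>0$ there are a smooth $f\in\mathcal N_\epsilon(H)$ and a point $\theta_0$ from which SGD climbs with probability at least $1-\delta$. For some $\epsilon'>0$, the same $f$ and $\theta_0$ work for every predictable sequence $\eta_k\in[(1-\epsilon')\eta,\eta]$.*

**Takeaways.** **(i)** The Lyapunov exponent plays no role, and three dimensions suffice. **(ii)** For scalar noise, every unit vector in $\ker H$ is idle. The same holds for $A=H_\xi H^++I-\Pi$, which reproduces mini-batch SGD on an interpolating least-squares problem with batch Hessians $H_\xi$. **(iii)** The second moment matters because the loss is quadratic in the size of a fluctuation. When $r>1$, a burst of size $R$ occurs within about $R^\alpha$ steps for some $\alpha<2$. Waiting costs $O(1)$ loss per step, and the landscape stores almost $R^2$.

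### 4.2 Where the SDE Threshold Is Exact

**Theorem 4.2 (Loss normalization, and the $L$-smooth case).** *Let $d\ge3$ and let the noise be diagonal. For all $L_0>0$ and $L_1\ge0$, rule (F) is stable on $\mathcal F(L_0,L_1)$ if and only if*

$$\gamma\le\frac2{1+\rho}.$$

*If the inequality is strict, then $\sum_k\|\nabla f(\theta_k)\|^2<\infty$ almost surely. If $L_1=0$ and $\gamma>2/(1+\rho)$, then for every $\delta>0$ SGD climbs with probability at least $1-\delta$ on some function in the class.*

**Takeaways.** For smooth objectives, the corrected SDE of [1] gives the true boundary, including its constant. No feature of the noise beyond its variance affects this boundary. With loss normalization, the same boundary is correct for every $L_1$.

### 4.3 Where Every Finite-Moment Model Fails

Let $\phi(t)=e^t-1-t$ and define

$$\gamma_*=\sup\{\gamma\ge0:\ \mathbb E\,\phi(\gamma|D|)\le\gamma\}.\tag{3}$$

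Replacing $\phi(t)$ by its lower bound $t^2/2$ gives the SDE threshold, so $\gamma_*\le2/(1+\rho)$. Moreover, $\gamma_*>0$ if and only if $\mathbb Ee^{\lambda|D|}<\infty$ for some $\lambda>0$.

**Theorem 4.3 (Gradient normalization).** *There is an absolute constant $C_*$ with the following property. Let $d\ge3$ and $L_0,L_1>0$, and let the noise be diagonal.*

*(i) If $\gamma\le\gamma_*$, rule (G) is stable on $\mathcal F(L_0,L_1)$. If $\gamma<\gamma_*$, then also $\sum_k\|\nabla f(\theta_k)\|^2<\infty$ almost surely.*

*(ii) If $\gamma>\min\{C_*\gamma_*,\,2/(1+\rho)\}$, rule (G) is not stable.*

*(iii) If $C_*\gamma_*<\gamma\le2/(1+\rho)$, then for every $\delta>0$ it climbs with probability at least $1-\delta$ on some function in the class.*

**Corollary 4.4.** *Let $L_1>0$. For every $n$ there are two scalar noise laws with the same first $n$ moments such that (G) is stable for all small $\gamma$ under the first and for no $\gamma$ under the second.*

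*Proof.* For the second, take a lognormal law with mean one. For the first, take its Gaussian quadrature with enough nodes, which has finite support. ∎

The failure extends to the affine-variance model, including purely additive noise.

**Proposition 4.5.** *Let $d\geq2$ and $L_0,L_1>0$. Replace $A_k\nabla f$ in (2) by $\nabla f+(\sigma_0+\sigma_1\|\nabla f\|)Z_k$, where $\sigma_0,\sigma_1\ge0$ are not both zero. Suppose that the $Z_k$ are i.i.d. and centered, have finite variance, and have no exponential moment. For all $\gamma,\delta>0$, rule (G) climbs with probability at least $1-\delta$ on some $f\in\mathcal F(L_0,L_1)$.*

**Takeaways.**

**(i) For light tails, the SDE has the right order.** Consider DCSGD with Gaussian batch noise, and put $v=(1+\omega)(1+\sigma^2)$. The $n$-th absolute moment of one client's multiplier is at most $n!\,C^nv^{n-1}$. Hence $\mathbb Ee^{\pm\gamma D}\le\exp(\pm\gamma+C\gamma^2v/N)$ for $\gamma\le cN/v$. Since $v/N\le1+\rho$ and $\phi(|s|)\le e^s+e^{-s}-2$, we get $\gamma_*\asymp1/(1+\rho)$.

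**(ii) More clients do not cure heavy tails.** Averaging drives $\rho$ to zero, but it cannot create an exponential moment. With Student's $t$ batch noise of finite variance, $\gamma_*=0$ for every $N$.

**(iii) Higher-order SDEs do not help.** A modified equation whose coefficients use finitely many noise moments is the same for the two laws in Corollary 4.4.

## 5 Conclusion

**Conceptual contribution.** The SDE stepsize condition is exact in the worst case over smooth landscapes. Its apparent pessimism on quadratics does not survive a small nonconvex perturbation.

**Practical implications.** Under $(L_0,L_1)$-smoothness, the gradient norm describes the curvature only near the current point. Normalizing by it is safe only when long steps are exponentially rare. The loss gap gives a normalization for which the variance is enough.

**Limitations.** We have not optimized $C_*$. Theorem 4.1(ii) needs two idle directions, and its oracle on the perturbed function is $A\nabla f$, which need not come from a finite sum. For $L_1>0$ and $\gamma>2/(1+\rho)$, we prove a failure of stability but not divergence. Our negative results keep $\gamma$ constant and use predictable stepsizes. They do not cover decaying schedules, clipping, sign methods, or momentum.

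## References

[1] E. Monzio Compagnoni, R. Islamov, F. N. Proske, A. Lucchi, A. Orvieto, E. Gorbunov. On the interaction of batch noise, adaptivity, and compression, under $(L_0,L_1)$-smoothness: An SDE approach. arXiv:2506.00181.

[2] Q. Li, C. Tai, W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. ICML, 2017.

[3] J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. ICLR, 2020.

[4] B. Zhang, J. Jin, C. Fang, L. Wang. Improved analysis of clipping algorithms for non-convex optimization. NeurIPS, 2020.

[5] D. Vankov, A. Rodomanov, A. Nedich, L. Sankar, S. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. ICLR, 2025.

[6] L. Bottou, F. Curtis, J. Nocedal. Optimization methods for large-scale machine learning. SIAM Review, 2018.

[7] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

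[8] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS, 2018.

[9] C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.

[10] L. Ziyin, B. Li, T. Galanti, M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

[11] D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.

[12] I. Ignashin et al. Why SGD is not Brownian motion. arXiv:2605.22644.

[13] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Mathematica, 1973.

[14] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

[15] W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments. arXiv:2609.30499.

[16] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023.

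[17] M. Faw, L. Rout, C. Caramanis, S. Shakkottai. Beyond uniform smoothness: A stopped analysis of adaptive SGD. COLT, 2023.

[18] M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. ICLR, 2025.

[19] F. Alimisis, R. Islamov, A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.

[20] Y. Liu, Y. Ge, R. Pan, A. Kang, T. Zhang. Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.

[21] P. Reimann. Brownian motors: Noisy transport far from equilibrium. Physics Reports, 2002.

[22] A. Damian, E. Nichani, J. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.

## Appendix A: Sufficient Conditions

We use the maximal inequality $\mathbb P(\sup_kV_k>V_0/\delta)\le\delta$ for nonnegative supermartingales. The power series of $\phi$ shows that $\phi(ts)\le t^2\phi(s)$ for $t\in[0,1]$ and $s\ge0$. It also shows that $s\mapsto\phi(\sqrt s)$ is convex.

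### A.1 Proof of Theorem 4.3(i)

Put $g=\nabla f(\theta)$ and $\ell=L_0+L_1\|g\|$. For a unit vector $e$, the function $a(s)=\|\nabla f(\theta+se)-g\|$ satisfies $a(s)\le\int_0^s(\ell+L_1a)$. Grönwall's lemma gives the known descent inequality [4, 5]

$$f(\theta+h)\le f(\theta)+\langle g,h\rangle+\ell L_1^{-2}\phi(L_1\|h\|).\tag{4}$$

Take $h=-\gamma Ag/\ell$ and $t=L_1\|g\|/\ell\le1$. The ratio $\|Ag\|^2/\|g\|^2$ is a convex combination of the $D_j^2$. Therefore

$$\mathbb E\phi(L_1\|h\|)\le t^2\,\mathbb E\phi(\gamma|D|)\le t^2\gamma^2/\gamma_*.$$

The last step uses $\mathbb E\phi(\gamma_*|D|)\le\gamma_*$, which holds by monotone convergence. Thus

$$\mathbb E_kF_{k+1}\le F_k-\gamma\Big(1-\frac\gamma{\gamma_*}\Big)\frac{\|\nabla f(\theta_k)\|^2}{L_0+L_1\|\nabla f(\theta_k)\|}.$$

Stability follows from the maximal inequality, and summability follows by telescoping. ∎

### A.2 Sufficiency in Theorem 4.2

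Let $F=f-\inf f$. If $L_1>0$, apply (4) with $h=-g/(2\ell)$. Since $\frac12-\phi(\frac12)>\frac13$, this gives $\|g\|^2\le3F(L_0+L_1\|g\|)$. Hence $\|g\|\le\bar G(F)$.

Define the concave, unbounded function

$$\Psi(F)=\int_0^F\frac{ds}{L_0+L_1\bar G(s)}.$$

For $a>0$, the Hessian of $\Psi(F+a)$ is

$$\Psi'\,\nabla^2f+\Psi''gg^\top\preceq\Psi'(F+a)\,(L_0+L_1\|g\|)\,I\preceq I.$$

Letting $a\to0$ gives

$$\Psi(F(\theta+h))\le\Psi(F(\theta))+\Psi'(F(\theta))\langle g,h\rangle+\tfrac12\|h\|^2.$$

Rule (F) is $\eta_k=\gamma\Psi'(F_k)$, so

$$\mathbb E_k\Psi(F_{k+1})\le\Psi(F_k)-\gamma\Big(1-\frac{\gamma(1+\rho)}2\Big)\Psi'(F_k)^2\|\nabla f(\theta_k)\|^2.$$

This proves stability with $K_\delta(\Delta)=\Psi^{-1}(\Psi(\Delta)/\delta)$. It also proves summability, because $\sup_kF_k<\infty$ almost surely. ∎

### A.3 Proof of Theorem 4.1(i)

Write $g=\nabla f(\theta)=H\xi+w$, with $\xi=H^+g\in\mathcal R$ and $w\in\ker H$. After the step $h=-\eta Ag$, the gradient is $g+Hh+O(\epsilon\|h\|)$. Hence

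$$\xi'=\xi+\Pi h+O(\epsilon\|h\|)=M\xi-\eta\Pi Aw+O(\epsilon\|h\|).$$

Let $V_1=F-\frac12\xi^\top H\xi$. In its increment, the two terms $\frac12h^\top Hh$ cancel, leaving $\langle w,h\rangle+O(\epsilon)(\|g\|^2+\|h\|^2)$. So

$$\mathbb E\Delta V_1\le-\eta\|w\|^2+C\epsilon\|g\|^2.$$

Let $P=\sum_{k\ge0}\mathcal T^kI$ and $V_2=\xi^\top P\xi$. Since $\mathcal TP=P-I$, Young's inequality gives

$$\mathbb E\Delta V_2\le-\tfrac12\|\xi\|^2+C\|w\|^2+C\epsilon\|g\|^2.$$

Choose $\mu>0$ small, and then $\epsilon\le\mu$ small. The function $V=V_1+\mu V_2$ satisfies $\mathbb E\Delta V\le-c\|g\|^2$.

It remains to compare $V$ with $F$. Taylor's formula gives $0\le F(\theta-\xi)\le V_1+\frac\epsilon2\|\xi\|^2$. Thus $V\ge\frac\mu2\|\xi\|^2$, and consequently $F\le CV$. Smoothness gives $\|g\|^2\le CF$, and hence $V\le CF$. Both claims follow. ∎

## Appendix B: Divergence Beyond the Mean-Square Threshold

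We prove Theorem 4.1(ii). The landscape has three parts. A slope in one idle direction keeps exciting the unstable mode. Bursts of that mode push the other idle coordinate forward. A staircase in this last coordinate retains the gain.

### B.1 Reduction

The map $\mathcal T$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, there is $Q\succeq0$, $Q\ne0$, with $\mathcal TQ=rQ$.

The subspace $\ker Q\subset\mathcal R$ is almost surely invariant under $M$. It is therefore invariant under $\mathbb EM=I-\eta H$, under $H$, and under $\Pi A$. Since $H$ is symmetric, the range of $Q$ is also invariant under $H$.

Let $x$ be the component of $\theta$ in the range of $Q$, and let $B$ be the compression of $A$ to that subspace. Let $y,z$ be the idle coordinates. For $f=\frac12\theta^\top H\theta+\varphi(x,y,z)$, these variables obey the closed system

$$x'=x-\eta_kB(Hx+\nabla_x\varphi),\qquad y'=y-\eta_kD_y\partial_y\varphi,\qquad z'=z-\eta_kD_z\partial_z\varphi.$$

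Here $\mathbb EB=I$ and $\mathbb ED_y=\mathbb ED_z=1$. From now on, $M=I-\eta BH$ acts on the $x$-space. On this space $H$ is invertible, $|x|=\sqrt{x^\top Qx}$ is a norm, and

$$\mathbb E|Mx|^2=r|x|^2.$$

Call the noise *degenerate* if $B=D_yI$ and $D_y\in\{0,c\}$ almost surely, for a constant $c$. In that case, any eigenvalue $\lambda$ of $H$ on the $x$-space satisfies $\mathbb E(1-\eta\lambda D_y)^2=r>1$, so $\eta\lambda c>2$. SGD started at a corresponding eigenvector then climbs almost surely on the quadratic itself. This remains true for slightly smaller stepsizes. We therefore assume that the noise is not degenerate.

### B.2 Exciting the unstable mode

**Lemma B.1.** *There are a vector $b$, a frequency $\nu>0$ and an integer $n$ such that the recursion*

$$x_{k+1}=M_kx_k+(I-M_k)b\cos(\nu y_k),\qquad y_{k+1}=y_k+\eta D_{y,k}$$

*satisfies $1+\mathbb E|x_n|^2\ge10(1+|x_0|^2)$ from every initial state.*

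*Proof.* Put $t=\eta D_y$ and $c_\nu=\mathbb Ee^{i\nu t}$. For small $\nu>0$, both $c_\nu$ and $c_{2\nu}$ differ from $1$, because $\mathbb Et=\eta$.

Given a real $b$ and such a $\nu$, choose a complex vector $p$ so that

$$v=Mp+(I-M)b-e^{i\nu t}p\qquad\text{satisfies}\qquad\mathbb E[M^\top Qv]=0.$$

This is a linear equation in $p$ with matrix $rQ-\mathbb E[e^{i\nu t}M^\top Q]$. The matrix is invertible, since $\mathbb E|Mp|\,|p|\le\sqrt r\,|p|^2<r|p|^2$ for $p\ne0$.

Set $\xi_k=x_k-\operatorname{Re}(pe^{i\nu y_k})$. Then $\xi_{k+1}=M_k\xi_k+\operatorname{Re}(v_ke^{i\nu y_k})$. By the choice of $p$,

$$\mathbb E_k|\xi_{k+1}|^2=r|\xi_k|^2+q(y_k),\qquad q(y)=\mathbb E|\operatorname{Re}(ve^{i\nu y})|^2.$$

Expanding gives $q(y)=\frac12\mathbb E|v|^2+\frac12\operatorname{Re}\big(e^{2i\nu y}\,\mathbb E[v^\top Qv]\big)$. Hence

$$q(y)+\mathbb Eq(y+t)\ge\mathbb E|v|^2\big(1-\tfrac12|1+c_{2\nu}|\big).$$

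If $v$ is not almost surely zero, the right side is a positive constant $c$. Then $\mathbb E|\xi_n|^2\ge r^{n-2}(|\xi_0|^2+c)$ for $n\ge2$. Since $|x_k-\xi_k|\le|p|$, a large $n$ proves the lemma.

It remains to exclude that $v=0$ almost surely for all $b$ and all small $\nu$. In that case

$$(e^{i\nu t}-1)p=-\eta BH(p-b).$$

Taking expectations gives $(c_\nu-1)p=-\eta H(p-b)$, and therefore $(e^{i\nu t}-1)p=(c_\nu-1)Bp$. The identity $\eta Hb=(c_\nu-1+\eta H)p$ shows that, as $b$ varies, the vectors $p$ span the complexified space. Thus, for each small $\nu$,

$$B=\frac{e^{i\nu t}-1}{c_\nu-1}\,I\quad\text{almost surely}.$$

Letting $\nu\to0$ along a sequence gives $B=D_yI$. It follows that $(e^{i\nu t}-1)/t$ takes the same value at all nonzero points of the support of $t$, for every small $\nu$. Comparing the terms of order $\nu^2$ shows that there is only one such point. The noise is then degenerate, a contradiction. ∎

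For small $\varepsilon>0$, define

$$\varphi_0(x,y)=-y-\varepsilon\sin\langle Hb,x\rangle\cos(\nu y).$$

**Lemma B.2 (Bursts).** *There are $\alpha\in(1,2)$ and $c>0$ such that the following holds for all small $\varepsilon$. Let $\varphi=\varphi_0+W(x,z)+S(z)$ with $\|\nabla_xW\|\le\varepsilon|x|$, and let $\eta_k\in[(1-\varepsilon)\eta,\eta]$ be predictable. For $R\ge1$, conditionally on any past:*

*(a) if $|x_k|\ge R$, then $|x_{k+n}|\ge2R$ with probability at least $c$;*

*(b) the expected waiting time for $\{|x|\ge R\}$ is at most $C_\varepsilon R^\alpha$.*

*Proof.* Restart time at $0$ and put $U=\varepsilon^2+|x|^2$. Let $(\bar x_j,\bar y_j)$ follow the recursion of Lemma B.1 with $b$ replaced by $\varepsilon b$, using the same initial state and noise. By scaling, $\mathbb E\bar U_n\ge10U_0$.

Pathwise, $\bar U_n\le U_0\prod_{j<n}C(1+\|A_j\|)^2$, and this product is integrable. So there is a constant $K$, independent of $\varepsilon$ and of the state, such that the event $\mathcal E=\{\max_{j<n}\|A_j\|\le K\}$ satisfies $\mathbb E[\bar U_n;\mathcal E]\ge9U_0$.

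The true gradients satisfy

$$\nabla_x\varphi=-\varepsilon Hb\cos(\nu y)+O(\varepsilon|x|),\qquad\partial_y\varphi=-1+O(\varepsilon).$$

On $\mathcal E$, induction over $j\le n$ therefore gives $|y_j-\bar y_j|\le C\varepsilon$ and $|x_j-\bar x_j|\le C\varepsilon\sqrt{U_0}$. For small $\varepsilon$, the variable $X=\mathbf 1_{\mathcal E}U_n/U_0$ thus satisfies $0\le X\le K'$ and $\mathbb EX\ge8$, with $K'$ independent of $\varepsilon$.

It follows that $\mathbb P(X\ge7)\ge1/K'$, which proves (a).

Choose $\alpha\in(1,2)$ so close to $2$ that $\mathbb EX^{\alpha/2}\ge8(K')^{\alpha/2-1}\ge2$. Let $V=\min\{U,2K'R^2\}^{\alpha/2}$. If $|x_0|<R$, then

$$\mathbb EV_n\ge2V_0\ge V_0+\varepsilon^\alpha.$$

Since $V\le CR^\alpha$, optional stopping over blocks of $n$ steps proves (b). ∎

### B.3 Storing the bursts

Fix $\varepsilon$, and put $\kappa=(2-\alpha)/9$ and $R_j=2^j$. Below, $J$ is a large integer, and constants do not depend on it. Choose three smooth functions:

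- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\psi$ is nonincreasing, equals $1$ on $(-\infty,\frac14]$, equals $0$ on $[4,\infty)$, and has $\psi'\le-c$ on $[\frac12,2]$.
- $s$ satisfies $|s|\le2$, has $s(t)=t$ on $[-1,1]$, and has $s'=0$ outside $[-2,2]$.

Define the locally finite sums

$$W(x,z)=\sum_{j\ge J}R_j^{2-\kappa}\,\chi\Big(\frac{|x|}{R_j}\Big)\psi\Big(\frac z{R_j}\Big),\qquad S(z)=\sum_{j\ge J}R_j^{2-5\kappa}\,\chi\Big(\frac{|z|-R_j}{R_j^{1-2\kappa}}\Big).$$

Each $j$-th term has Hessian $O(R_j^{-\kappa})$. For large $J$, both Hessians are therefore at most $\varepsilon$, and $\|\nabla_xW\|\le CR_J^{-\kappa}|x|\le\varepsilon|x|$. Moreover,

$$S(z)\ge(|z|/4)^{2-5\kappa}\qquad\text{for }|z|\ge2R_J.\tag{5}$$

Take $\varphi=\varphi_0+W+S$. With $P_k=-\partial_zW(x_k,z_k)\ge0$, the last coordinate obeys

$$z_{k+1}=z_k+\eta_kD_{z,k}\big(P_k-S'(z_k)\big).$$

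**Lemma B.3.** *Let $R=R_j$ with $j\ge J+2$, and suppose that $z\in[R,2R)$. Conditionally on any past, with probability at least $1-CR^{-\kappa/2}$, the coordinate $z$ first leaves $(R/2,2R)$ through the upper end, and does so within $R^{\alpha+2\kappa}$ steps.*

*Proof.* Restart time at $0$, and put $h=R^{1-\kappa}$ and $\ell=R^{1-2\kappa}$. While $z_k\in(R/2,2R)$, the following hold.

- $0\le P_k\le Ch$.
- $P_k=0$ if $|x_k|\le R/4$, and $P_k\ge ch$ if $|x_k|\ge2R$.
- $0\le S'\le C\ell R^{-\kappa}$, and $S'$ vanishes outside two intervals of length at most $\ell$, at distance of order $R$ from each other.

Let $\tau$ be the exit time, truncated at $T=\lceil R^{\alpha+2\kappa}\rceil$. All sums below run over $k<\tau$. Let $N$ count the steps with $|x_k|>R/4$, let $N'$ count those with $|x_k|\ge2R$, and put $m=1+\mathbb EN$.

*Forward push.* Apply Lemma B.2(a) three times. Each step counted by $N$ is followed, with conditional probability at least $c$, by $|x_{k+3n}|\ge2R$. So $\mathbb EN'\ge c\,\mathbb EN-3n$, and

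$$\mathbb E\sum\eta_kP_k\ge chm-Ch.$$

*Elapsed time.* There are at most $N+1$ waiting periods for $\{|x|>R/4\}$, and each starts at a stopping time. Lemma B.2(b) gives $\mathbb E\tau\le CR^\alpha m$.

*Backward slide.* Let $\zeta(z)=\sum_{i=1}^2\ell\,s((z-a_i)/\ell)$, where $a_1,a_2$ are the centers of the two intervals. Then $|\zeta|\le4\ell$ and $|\zeta''|\le C/\ell$, and $\zeta'=1$ on both intervals. On a step with $|x_k|\le R/4$,

$$\mathbb E_k\Delta\zeta\le-\eta_kS'+C(S')^2/\ell\le-\tfrac12\eta_kS'.$$

On every other step, $\Delta\zeta\le8\ell$ and $S'\le\ell$. Summing gives

$$\mathbb E\sum\eta_kS'(z_k)\le C\ell m.$$

*Fluctuations.* These bounds imply $\mathbb E\sum(P_k-S'(z_k))^2\le Ch^2m$. Hence the martingale part of $z_\tau-z_0$ has $L^1$ norm at most $Ch\sqrt m$. The same bound holds for the last increment $z_\tau-z_{\tau-1}$.

Since $z_{\tau-1}<2R$, we conclude that

$$chm-Ch-C\ell m\le\mathbb E[z_\tau-z_0]\le R+Ch\sqrt m.$$

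For large $J$, the ratio $\ell/h=R^{-\kappa}$ is small, so $m\le CR^\kappa$. Markov's inequality now gives $\mathbb P(\tau=T)\le CR^{-\kappa}$.

A downward exit requires the slide and the martingale together to move $z$ by $R/2$. Its probability is at most $C(\ell m+h\sqrt m)/R\le CR^{-\kappa/2}$. ∎

### B.4 Proof of Theorem 4.1(ii)

Start from $x=0$, $y=0$, $z=4R_J$. Apply Lemma B.3 again after each upward exit. The scales visited are strictly increasing, so all applications succeed with probability at least $1-CR_J^{-\kappa/2}$. Since $\alpha+2\kappa=2-7\kappa$, on this event

$$z_k>2R_J\quad\text{and}\quad k\le Cz_k^{2-7\kappa}\qquad\text{for all }k.$$

Also $|y_{k+1}-y_k|\le2\eta|D_{y,k}|$. By the strong law, with probability at least $1-\delta/2$ we have $|y_k|\le C_\delta k$ for all $k$. For large $J$, both events hold together with probability at least $1-\delta$, and then $|y_k|<z_k^{2-6\kappa}$ for all $k$.

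It remains to make the function bounded below. Put $\mu(z)=(R_J^2+z^2)^{1-3\kappa}$, and replace the term $-y$ in $\varphi_0$ by $-\mu(z)\,s(y/\mu(z))$. The new term equals $-y$ wherever $|y|\le\mu(z)$, so the trajectories just described do not change. Its Hessian is at most

$$C\Big(\frac{1+(\mu')^2}{\mu}+|\mu''|\Big)\le CR_J^{-6\kappa}.$$

The resulting $f$ satisfies $\|\nabla^2f-H\|\le C\varepsilon$, with $C$ independent of $\varepsilon$ once $J$ is large. It also satisfies $f\ge S(z)-2\mu(z)-\varepsilon$. By (5), this lower bound is bounded below and tends to infinity with $|z|$.

Along the trajectories above, $z_k\to\infty$ and $|\partial_yf|\ge\frac12$, so the run climbs. Take $C\varepsilon\le\epsilon$ and $\epsilon'=\varepsilon$. ∎

### B.5 Necessity of $\gamma\le2/(1+\rho)$ for both rules

Suppose $\gamma(1+\rho)>2$, and put $\eta=\gamma/L_0$. Choose $\lambda<L_0$ with $\eta\lambda(1+\rho)>2$, and let $H=\lambda e_1e_1^\top$. Then $e_2,e_3$ are idle, and

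$$r=1-2\eta\lambda+\eta^2\lambda^2(1+\rho)>1.$$

Theorem 4.1(ii), with $\epsilon=L_0-\lambda$, gives an $L_0$-smooth $f$ on which SGD climbs with probability at least $1-\delta$. This settles $L_1=0$.

For $L_1>0$, take $\delta=\frac12$ and consider $f_a=a^2f(\cdot/a)$, started from $a\theta_0$. This function is still $L_0$-smooth, its trajectories are rescaled copies of those of $f$, and its initial gap is $a^2F_0$.

Choose $\Delta>0$ with $L_0/(L_0+L_1\bar G(\Delta))\ge1-\epsilon'$. While the gap is at most $\Delta$, both rules produce stepsizes in $[(1-\epsilon')\eta,\eta]$. Apply Theorem 4.1(ii) to the stepsizes $\max\{\eta_k,(1-\epsilon')\eta\}$. It shows that the gap exceeds $\Delta$ with probability at least $\frac12$, for every $a$. Letting $a\to0$ contradicts stability. This completes the proof of Theorem 4.2. ∎

## Appendix C: Divergence Inside the SDE Region

We prove Theorem 4.3(iii). Together with B.5, it implies part (ii). Rescaling $\theta$ and $f$ reduces the problem to $L_0=L_1=1$, without changing $\gamma$. We assume $\gamma(1+\rho)\le2$ and use two coordinates $(u,y)$. Constants are absolute unless stated otherwise.

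### C.1 The landscape

Fix a smooth $b_0\ge0$ supported in $[0,1]$, with $|b_0'|,|b_0''|\le\frac1{10}$ and $b_0\ge c_0>0$ on $[\frac13,\frac23]$. For large $w$, put $\Lambda=e^{c_0w/2}$. Let $b$ be $\Lambda$-periodic, with $b(u)=w\,b_0(u/w)$ on $[0,\Lambda)$. For $0<\nu\le\frac12$, define

$$f_0(u,y)=S(u)-y+\tfrac12\sin\vartheta,\qquad S'=e^b-2,\qquad\vartheta=u+\nu y.$$

We call the intervals $[0,w]+\Lambda\mathbb Z$ *cliffs*. A point is *near* if $u\in[-w,w]+\Lambda\mathbb Z$, and *far* otherwise.

The mean slope of $S$ over a period is at least $\Lambda-2$. The gradient of $f_0$ is bounded, and $\partial_yf_0\in[-\frac54,-\frac34]$. Since $e^b\le|\partial_uf_0|+\frac52$,

$$\|\nabla^2f_0\|\le\tfrac1{10}e^b+\tfrac58\le\tfrac1{10}\|\nabla f_0\|+\tfrac78.\tag{6}$$

Write $(p,q)=\nabla f_0/(1+\|\nabla f_0\|)$. One step of (G) is $\Delta u=-\gamma D_1p$ and $\Delta y=-\gamma D_2q$. Hence

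$$\mathbb E\Delta u=-\gamma p,\quad\mathbb E\Delta y=-\gamma q,\quad\mathbb E(\Delta u)^2\le2\gamma p^2,\quad\mathbb E(\Delta y)^2\le2\gamma.$$

Off the cliffs, $\partial_uf_0\le-\frac12$ and $\|\nabla f_0\|\le2$, so $p\le-\frac16$.

### C.2 Time averages

Start at the origin, and write $\mathcal L\zeta=\gamma^{-1}\mathbb E[\Delta\zeta]$. For Lipschitz $\zeta$, the martingale strong law gives, almost surely,

$$\frac1n\sum_{k<n}\mathcal L\zeta(\theta_k)=\frac{\zeta(\theta_n)-\zeta(\theta_0)}{\gamma n}+o(1).$$

Fix a path on which this holds for $u$, for $y$, and for the three test functions below. Let $J=\liminf_n u_n/(\gamma n)$. Pass to a subsequence that attains this limit and along which the finitely many bounded averages used below converge. Denote their limits by $\langle\cdot\rangle$.

Then $J=-\langle p\rangle\in[-1,1]$. If $\zeta$ is bounded, $\langle\mathcal L\zeta\rangle=0$. If $\zeta(u+\Lambda)=\zeta(u)+m$, then $\langle\mathcal L\zeta\rangle=mJ/\Lambda$.

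**Step 1: the gradient in $u$ stays active.** Put $a(u)=2e^{-b(u)}-1$ and

$$\zeta_1=a(u)\sin\vartheta-\tfrac1{20}\sin2\vartheta.$$

In the variables $(u,\vartheta)$, this function and its first two derivatives are bounded by absolute constants. Taylor's formula gives

$$\mathcal L\zeta_1\ge-\nu q\,\partial_\vartheta\zeta_1-C|p|-C\nu^2.$$

If $|p|\le\frac12$, then $|\partial_uf_0|\le\frac92|p|$ and $-q\ge\frac16$. From $e^b=2-\frac12\cos\vartheta+\partial_uf_0$ we get $a=\cos\vartheta/(4-\cos\vartheta)+O(|p|)$. Therefore

$$\partial_\vartheta\zeta_1\ge\tfrac15\cos^2\vartheta-\tfrac1{10}\cos2\vartheta-C|p|=\tfrac1{10}-C|p|.$$

After enlarging $C$ to cover $|p|>\frac12$, we have $\mathcal L\zeta_1\ge\nu/60-C|p|-C\nu^2$ everywhere. Fix a small absolute $\nu$. Since $\langle\mathcal L\zeta_1\rangle=0$, there is an absolute $c_1\in(0,1)$ with

$$\langle|p|\rangle\ge c_1.\tag{7}$$

**Step 2: a slow run stays near the cliffs.** Let $\zeta_2(u)$ have a $\Lambda$-periodic derivative that equals $0$ on $[0,w]$, equals $1$ on $(w,\Lambda-w]$, and decreases linearly to $0$ on $[\Lambda-w,\Lambda]$. The function $\zeta_2+u^2/(2w)$ is convex, so

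$$\mathcal L\zeta_2\ge-p\,\zeta_2'-1/w\ge\tfrac16\mathbf 1_{\rm far}-1/w.$$

The increment of $\zeta_2$ over a period lies in $(0,\Lambda)$. Hence

$$\langle\mathbf 1_{\rm far}\rangle\le6|J|+6/w.\tag{8}$$

**Step 3: jumps over a cliff produce progress.** Let $\mathcal G$ be any set of near points at which $\mathbb P(\Delta u\ge3w)\ge\gamma\Lambda^{-1/2}$. Put $\psi(s)=s_+/(s_++w)$. For $s>0$ and all real $t$,

$$\psi(s+t)\ge\psi(s)+\psi'(s)t-\frac{t^2}{(w+s)^2}.$$

For $t\ge-s$, this holds because the exact remainder is $-wt^2/\big((w+s)^2(w+s+t)\big)$. For $t<-s$, the left side is constant and the right side is increasing in $t$.

Define $s_j=u-w-j\Lambda$ and

$$\zeta_3(u)=\sum_{j\in\mathbb Z}\big[\psi(s_j)-\psi(-w-j\Lambda)\big].$$

The sum converges, is Lipschitz, and increases by $1$ over each period. We bound the contribution of each term to $\mathcal L\zeta_3$.

- A term with $s_j>0$ contributes at least $\psi'(s_j)(-p-2/w)$. Off the cliffs this is nonnegative once $w\ge12$. On a cliff, these terms together contribute at least $-2\sum_{i\ge1}w/(i\Lambda)^2\ge-4w/\Lambda^2$.
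- A term with $s_j\le0$ contributes a nonnegative amount. On $\mathcal G$, one such term has $s_j\in[-2w,0]$, and it contributes at least $\frac12\Lambda^{-1/2}$.

Averaging gives

$$J\ge\tfrac12\sqrt\Lambda\,\langle\mathbf 1_{\mathcal G}\rangle-4w/\Lambda.\tag{9}$$

### C.3 Choosing the cliff width

Let $w_0$ be a large absolute constant. We claim that if $\gamma>C_*\gamma_*$, then some $w\ge w_0$ satisfies

$$\mathbb P\big(\gamma|D|\ge12w/c_1\big)\ge2\gamma e^{-c_0w/4}=2\gamma\Lambda^{-1/2}.\tag{10}$$

Suppose not. Then $X=\gamma|D|$ satisfies $\mathbb P(X\ge t)\le2\gamma e^{-2\kappa t}$ for all $t\ge t_0$, with absolute constants $\kappa,t_0>0$. Since $\mathbb EX^2\le2\gamma$,

$$\mathbb E\phi(\kappa X)\le\frac{\phi(\kappa t_0)}{t_0^2}\,\mathbb EX^2+\int_{t_0}^\infty\kappa e^{\kappa t}\,\mathbb P(X>t)\,dt\le C_1\gamma.$$

For $\kappa'=\min\{\kappa,\kappa^2/C_1\}$, this yields $\mathbb E\phi(\kappa'\gamma|D|)\le\kappa'\gamma$. Hence $\kappa'\gamma\le\gamma_*$. Taking $C_*=1/\kappa'$ proves the claim.

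### C.4 Proof of Theorem 4.3(iii)

Fix $w$ as in (10). There is a sign $\varsigma$ such that $\mathbb P(\gamma\varsigma D\ge12w/c_1)\ge\gamma\Lambda^{-1/2}$. We may therefore take

$$\mathcal G=\{\text{near points with }-\varsigma p\ge c_1/4\}.$$

Suppose that $J\le c_1/100$. For large $w_0$, inequality (9) gives $|J|\le c_1/100$. By (7),

$$\langle(-\varsigma p)_+\rangle=\tfrac12\big(\langle|p|\rangle+\varsigma J\big)\ge\frac{c_1}2-\frac{c_1}{200}.$$

Since $|p|\le1$, the set $\{-\varsigma p\ge c_1/4\}$ has frequency at least $c_1/4-c_1/200$. Subtracting (8) gives $\langle\mathbf 1_{\mathcal G}\rangle\ge c_1/8$. Then (9) gives $J>1$ for large $w_0$, which is a contradiction.

Thus $J>c_1/100$ almost surely. Also $\limsup_ny_n/(\gamma n)\le1$. Therefore, almost surely,

$$\liminf_{n\to\infty}\frac{f_0(\theta_n)}{\gamma n}\ge\frac{c_1(\Lambda-2)}{100}-1>0.$$

Choose $T$ with $\mathbb P(\inf_nf_0(\theta_n)>-T)\ge1-\delta$. Let $\Gamma$ be a smooth function that is bounded below, equals the identity on $[-T,\infty)$, and satisfies

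$$0\le\Gamma'\le1,\qquad|\Gamma''|\le\frac1{8\sup\|\nabla f_0\|^2}.$$

By (6), the function $f=\Gamma\circ f_0$ satisfies $\|\nabla^2f\|\le1+\|\nabla f\|$, so $f\in\mathcal F(1,1)$. With probability at least $1-\delta$, the run on $f$ coincides with the run on $f_0$. On that event, the loss tends to infinity and $\|\nabla f(\theta_k)\|\ge\frac34$ for all $k$. ∎

### C.5 Proof of Proposition 4.5

Rescale as before. Choose the coordinate $u$ and its orientation so that $\mathbb Ee^{-\lambda Z_u}=\infty$ for all $\lambda>0$. This is possible because $\|Z\|$ has no exponential moment. Use $f_0$ with $\nu=\frac12$.

The mean increments are unchanged, and both second moments are at most $V\gamma$ for a finite $V$ that does not depend on $w$. Steps 2 and 3 therefore apply once $w$ is large in terms of $V$, with error terms $O(V/w)$ and $O(w/\Lambda)$.

Where $p\le\frac12$, we have $\|\nabla f_0\|\in[\frac34,\frac72]$. So the coefficient of $-Z_u$ in $\Delta u$ is bounded below by a positive constant. Since $\limsup_{t\to\infty}e^{\lambda t}\,\mathbb P(-Z_u\ge t)=\infty$ for every $\lambda>0$, there are arbitrarily large $w$ for which we may take

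$$\mathcal G=\{\text{near points with }p\le\tfrac12\}.$$

Suppose that $J\le\frac1{100}$. Then $|J|\le\frac1{100}$ by (9). Because $p\ge-1$ and $\langle p\rangle=-J$, the set $\{p>\frac12\}$ has frequency at most $0.68$. By (8), $\langle\mathbf 1_{\mathcal G}\rangle\ge\frac14$ for large $w$, and (9) gives a contradiction.

Hence $J>\frac1{100}$ almost surely, and the last part of C.4 applies without change. ∎
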